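# A Short Proof of the Convergence Rates of Elitist Evolution Strategies with Mirrored Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auger, Brockhoff and Hansen determined how fast elitist evolution strategies with mirrored sampling and scale-invariant step-size converge on spherical functions. The mirrored (1+2)-ES is exactly as fast as the (1+1)-ES. With sequential selection, the mirrored (1+λ)-ES is faster by the factor $2/(2-p)$, where $p$ is the success probability. This paper proves both results, for every λ and every dimension, by one short argument. The log-progress is a partial sum of two interleaved i.i.d. sequences, and sequential selection removes a fraction $p/2$ of the terms, all of them zero. We also derive the rates for dimension to infinity. There, an elementary inequality replaces the uniform integrability assumed in the original proof.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

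**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategies, Mirrored Sampling, Sequential Selection, Linear Convergence

## 1. INTRODUCTION

An elitist single-parent evolution strategy (ES) minimizes a function on $\mathbb R^d$ by adding random steps to the best point found so far. With *mirrored sampling*, each step is also tried with the opposite sign. With *sequential selection*, an iteration ends at its first success. Both techniques were proposed for ESs in [4] and analyzed there for comma selection. They have counterparts in direct search: Hare, Roberts and Royer [6] observe that polling two opposite directions until the first success costs on average $3/2$ evaluations on a linear function.

The elitist case was analyzed by Auger, Brockhoff and Hansen [3], building on the work of Jebalia, Auger and Liardet [7] on the (1+1)-ES. Their main result [3, Theorem 4] is the exact convergence rate when the two techniques are combined. Their proof, the only one we know of, has four stages:

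1. A general λ is reduced to λ = 2 (Proposition 1 in [3]).
2. That strategy is coupled with the non-sequential mirrored one (Proposition 2, Corollary 3).
3. The rate of the latter is computed and identified with that of the (1+1)-ES (Lemmas 6–9, Theorem 3, Corollary 10).
4. The number of evaluations is transferred from a result on comma selection (Lemma 4).

Independence and integrability are referred to [2] and [7]. The limits for $d\to\infty$ [3, Theorems 5 and 6] are then derived assuming uniform integrability.

We avoid these reductions by summing over *candidate points*, including those that are never evaluated, instead of over iterations. The parameter λ then plays no role, and no two algorithms have to be compared. The only limit theorems needed for the rates are the strong law of large numbers (LLN) and dominated convergence. We keep the basic scheme of [3, 7], which is to telescope the logarithm and use isotropy. The fact that a mirrored pair contains at most one improvement, so that its log-progress splits into two terms, is also from [3].

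Section 2 defines the strategies and Section 3 the quantities in which their rates are expressed. Section 4 contains the entire proof of the main theorem. Section 5 treats the limit of large dimension. Section 6 is a supplement that justifies reading the optimal rates as lower bounds.

**Notations:** $\mathcal N,\mathcal N_1,\mathcal N_2,\dots$ are independent standard normal vectors in $\mathbb R^d$, and $e_1=(1,0,\dots,0)$. The standard normal density and distribution function on $\mathbb R$ are $\phi$ and $\Phi$. We write $\ln^-x=\max(-\ln x,0)$.

## 2. ELITIST STRATEGIES WITH MIRRORED SAMPLING AND SEQUENTIAL SELECTION

The objective function is *spherical*, that is, $f(x)=g(\|x\|)$ with $g$ strictly increasing. Comparing function values therefore means comparing norms. We fix $X_0\ne0$. Let $X_k$ be the parent after $k$ iterations and $T_k$ the number of offspring evaluated in these iterations.

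The step-size is *scale-invariant* with a constant $\sigma>0$. A *fresh* offspring of the parent $x$ is $x+\sigma\|x\|\mathcal N_n$, where $\mathcal N_n$ is the first unused vector. Its *mirror* is $x-\sigma\|x\|\mathcal N_n$. An offspring *succeeds* if its norm is at most $\|x\|$. At the end of an iteration, the best of the parent and the evaluated offspring becomes the new parent. The three strategies of [3] are as follows.

**The (1+1)-ES** evaluates one fresh offspring per iteration.

**The $(1+2_{\rm m})$-ES** evaluates one fresh offspring and its mirror per iteration.

**The $(1+\lambda^{\rm s}_{\rm ms})$-ES** evaluates offspring one at a time, starting with a fresh one. If a fresh offspring fails, its mirror is evaluated next. If it succeeds, its mirror is *skipped*. In both cases the strategy then continues with a fresh offspring. An iteration ends at the first success or after λ evaluations.

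For odd λ, a mirror may be evaluated one iteration later than its fresh partner. This happens only after an iteration without success, so the two still have the same parent and step-size.

## 3. LINEAR CONVERGENCE

As in [3], a strategy *converges linearly with rate* $\mathrm{CR}\in(-\infty,0)$ if

$$\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|}\longrightarrow \mathrm{CR}\qquad\text{almost surely.}$$

All rates will be expressed through the random variable $R=\|e_1+\sigma\mathcal N\|$, by means of

$$p(\sigma)=\Pr(R\le1),\qquad \gamma(\sigma)=E[\ln^-R]=\int_0^\infty\Pr(R\le e^{-t})\,dt. \tag{1}$$

The density of $e_1+\sigma\mathcal N$ is positive and bounded. Hence $0<\Pr(R\le r)\le Cr^d$ for all $r>0$, with $C=C(d,\sigma)$, and so $0<\gamma(\sigma)<\infty$.

Since $R^2=1+2\sigma\langle e_1,\mathcal N\rangle+\sigma^2\|\mathcal N\|^2$, the quantities $p$ and $-\gamma$ are those denoted by $p_s$ and $\mathrm{CR}_{(1+1)}$ in [3].

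## 4. CONVERGENCE RATES IN FINITE DIMENSION

The following statement comprises Theorems 1, 3 and 4 and Corollary 10 of [3].

**THEOREM 1.** *Let $d\ge1$, $\lambda\ge1$ and $\sigma>0$. On every spherical function, the three strategies converge linearly, with rates*

$$\mathrm{CR}_{(1+1)}(\sigma)=\mathrm{CR}_{(1+2_{\rm m})}(\sigma)=-\gamma(\sigma),\qquad \mathrm{CR}_{(1+\lambda^{\rm s}_{\rm ms})}(\sigma)=-\frac{2\,\gamma(\sigma)}{2-p(\sigma)}.$$

PROOF. Consider any of the three strategies. Call the $n$th fresh offspring candidate $2n-1$, and call its mirror candidate $2n$, *whether or not it is evaluated*. Let $U_n$ be their parent divided by its norm. Relative to the norm of that parent, the two candidates have norms

$$R_{2n-1}=\|U_n+\sigma\mathcal N_n\|,\qquad R_{2n}=\|U_n-\sigma\mathcal N_n\|.$$

By the triangle inequality,

$$R_{2n-1}+R_{2n}\ge\|2U_n\|=2. \tag{2}$$

*Averages.* Condition on $\mathcal N_1,\dots,\mathcal N_{n-1}$. This fixes $U_n$ and $R_1,\dots,R_{2n-2}$, and by rotation invariance each of $R_{2n-1}$ and $R_{2n}$ has the law of $R$. (In particular, almost surely no parent is ever $0$.) So the odd-indexed $R_j$ are i.i.d. copies of $R$, and so are the even-indexed ones. Put $S(m)=\#\{n\le m/2: R_{2n-1}\le1\}$. The LLN, applied to each of the two subsequences separately, gives almost surely

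$$\frac1m\sum_{j\le m}\ln^-R_j\to\gamma,\qquad \frac{S(m)}m\to\frac p2. \tag{3}$$

*Progress.* In each iteration, at most one evaluated candidate has $R_j<1$. For the $(1+2_{\rm m})$-ES this follows from (2), and for the other two strategies a success ends the iteration. Thus an iteration lowers the logarithm of the parent's norm by the sum of $\ln^-R_j$ over the candidates it evaluates. The (1+1)-ES evaluates exactly the odd candidates, so its rate is $-\gamma$ by the LLN.

For the mirrored strategies, let $m_k\ge k$ be the index of the last candidate evaluated in the first $k$ iterations. Every candidate up to $m_k$ has been evaluated or skipped. A skipped candidate $2n$ has $R_{2n-1}\le1$, hence $\ln^-R_{2n}=0$ by (2). We may therefore include it in the sum:

$$\ln\frac{\|X_k\|}{\|X_0\|}=-\sum_{j\le m_k}\ln^-R_j. \tag{4}$$

*Cost.* The $(1+2_{\rm m})$-ES skips nothing, so $T_k=m_k$. For the $(1+\lambda^{\rm s}_{\rm ms})$-ES,

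$$T_k=m_k-S(m_k). \tag{5}$$

Dividing (4) by $T_k$ and using (3) gives the limits $-\gamma$ and $-\gamma/(1-p/2)$, respectively. □

## 5. ASYMPTOTIC CONVERGENCE RATES

### 5.1 A Uniform Bound

To let $d\to\infty$ in (1), it suffices to know that the constant $C$ of Section 3 can be taken to be 1.

**LEMMA 1.** *For all $d\ge1$, $\sigma>0$ and $0<r\le1$, we have $\Pr(R\le r)\le r^d$.*

PROOF. For $\|y\|\le1$,

$$\|ry-e_1\|^2-\|y-re_1\|^2=(1-r^2)(1-\|y\|^2)\ge0.$$

The density $q$ of $\sigma\mathcal N$ is a decreasing function of the norm, so

$$\Pr(R\le r)=r^d\int_{\|y\|\le1}q(ry-e_1)\,dy\le r^d\int_{\|y\|\le1}q(y-re_1)\,dy\le r^d.\qquad\square$$

The identity used here is classical in the study of Möbius maps of the ball. The inequality itself can also be obtained from the Chernoff bound for the noncentral chi-square distribution. By (1) it implies $\gamma\le1/d$, which Akimoto, Auger and Glasmachers proved for $d\ge2$ by a hit-and-run argument going back to Jägersküpper [1, Section 4.3].

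### 5.2 Limits of the Rates

The next theorem comprises Theorems 5 and 6 of [3]. It involves Rechenberg's progress rate [8],

$$h(s)=\frac{s}{\sqrt{2\pi}}\,e^{-s^2/8}-\frac{s^2}2\,\Phi\!\left(-\frac s2\right).$$

The pointwise limit (6) in its proof appears in [1, Lemma 2] and, for $t=0$, in [3, Lemma 13]. We include the derivation.

**THEOREM 2.** *For every $s>0$,*

$$\lim_{d\to\infty}d\,\mathrm{CR}_{(1+1)}\!\left(\frac sd\right)=-h(s),\qquad \lim_{d\to\infty}d\,\mathrm{CR}_{(1+\lambda^{\rm s}_{\rm ms})}\!\left(\frac sd\right)=-\frac{2\,h(s)}{2-\Phi(-s/2)}.$$

PROOF. Take $\sigma=s/d$ and put $F_d(t)=\Pr(R\le e^{-t/d})$ for $t\ge0$. By (1), $p=F_d(0)$ and $d\gamma=\int_0^\infty F_d(t)\,dt$. Expanding $R^2$ gives

$$F_d(t)=\Pr\left(s\langle e_1,\mathcal N\rangle+\frac{s^2}2\,\frac{\|\mathcal N\|^2}d\le\frac d2\left(e^{-2t/d}-1\right)\right)\longrightarrow\Phi\!\left(-\frac s2-\frac ts\right), \tag{6}$$

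because $\|\mathcal N\|^2/d\to1$ in probability and the threshold tends to $-t$. In particular, $p\to\Phi(-s/2)$.

By Lemma 1, $F_d(t)\le e^{-t}$. Dominated convergence and the formula $\int_{-\infty}^a\Phi=a\Phi(a)+\phi(a)$ yield

$$d\gamma\longrightarrow s\int_{-\infty}^{-s/2}\Phi(x)\,dx=h(s).$$

Insert the limits of $p$ and $d\gamma$ into Theorem 1. □

## 6. OPTIMAL RATES AND LOWER BOUNDS

In [3], the rate at the best σ is interpreted as a tight lower bound for adaptive step-sizes, and its asymptotic value is read off the limit formula. We justify both steps on spherical functions. Theorems 1 and 2 do not depend on this section. Let

$$c_d=\sup_{\sigma>0}\frac{2\gamma(\sigma)}{2-p(\sigma)}\le\frac2d,\qquad H(s)=\frac{2h(s)}{2-\Phi(-s/2)}>0.$$

**PROPOSITION 2.** *Suppose that the $(1+\lambda^{\rm s}_{\rm ms})$-ES replaces σ, for the $n$th fresh offspring and its mirror, by any $\sigma_n>0$ that is a measurable function of $\mathcal N_1,\dots,\mathcal N_{n-1}$. Then, on spherical functions, almost surely*

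$$\liminf_{k\to\infty}\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|}\ge-c_d.$$

*The bound is tight, and $d\,c_d\to\sup_{s>0}H(s)$.*

PROOF. Define the $R_j$ with $\sigma_n$ in place of σ. The pathwise identities (4) and (5) remain valid. Set

$$D_n=\ln^-R_{2n-1}+\ln^-R_{2n}-c_d\left(2-1_{\{R_{2n-1}\le1\}}\right).$$

Given $\mathcal N_1,\dots,\mathcal N_{n-1}$, the mean of $D_n$ is $\mu_n=2\gamma(\sigma_n)-c_d(2-p(\sigma_n))\le0$. Lemma 1 gives $\Pr(\ln^-R_j>t)\le e^{-dt}$, so $\sup_nE[D_n^2]<\infty$. Averages of martingale differences with bounded second moments tend to zero almost surely [5, Section VII.9]. With $n=\lceil m_k/2\rceil$ we have $T_k\ge2n-1-S(2n)$, and therefore

$$-\ln\frac{\|X_k\|}{\|X_0\|}-c_dT_k\le c_d+\sum_{i\le n}D_i\le c_d+\sum_{i\le n}(D_i-\mu_i)=o(n).$$

Since $T_k\ge n$, the bound follows. It is tight by Theorem 1.

Theorem 2 gives $\liminf d\,c_d\ge\sup H$. For the converse, choose $s_d$ such that $\sigma=s_d/d$ attains $c_d$ to within $d^{-2}$. By compactness it suffices to consider subsequences along which $s_d\to s\in[0,\infty]$. If $0<s<\infty$, the proof of Theorem 2 applies unchanged and gives $d\,c_d\to H(s)$. If $s=0$ or $s=\infty$, the random variable in (6) tends in probability to $0$ or $+\infty$, respectively. Then $F_d(t)\to0$ for all $t>0$, and $d\,c_d\to0$ by dominated convergence. Hence $\limsup d\,c_d\le\sup H$. □

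Omitting $p$, $S$ and the indicator throughout gives the tight bound $-\sup_\sigma\gamma(\sigma)$ for the $(1+2_{\rm m})$-ES, with $d\sup_\sigma\gamma(\sigma)\to\sup h$. The numerical values reported in [3] are $\sup h\approx0.202$ and $\sup H\approx0.235$, a gain of about 16%. A remark in [3] extends the lower bounds for the mirrored strategies to arbitrary objective functions. That extension is not proved there, and we do not claim it.

## 7. DISCUSSION

Each of the three strategies produces a list $\ln^-R_1,\ln^-R_2,\dots$ whose odd and even entries both average to γ. The (1+1)-ES pays for and collects the odd entries, and the $(1+2_{\rm m})$-ES pays for and collects all of them, so their rates agree. The $(1+\lambda^{\rm s}_{\rm ms})$-ES also collects all entries, but it does not pay for the fraction $p/2$ that it already knows to be zero. This gives the factor $2/(2-p)$.

The proof of Theorem 1 uses the normal distribution only through rotation invariance and $0<\gamma<\infty$. It therefore holds for every sampling distribution with these two properties.

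## References

[1] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In *Genetic and Evolutionary Computation Conference (GECCO)*. ACM, 2018. Corrected version: arXiv:1802.03209.

[2] A. Auger, D. Brockhoff, and N. Hansen. Mirrored sampling and sequential selection for evolution strategies. Research Report RR-7249, INRIA, 2010.

[3] A. Auger, D. Brockhoff, and N. Hansen. Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies. In *Foundations of Genetic Algorithms (FOGA '11)*, pages 127–138. ACM, 2011.

[4] D. Brockhoff, A. Auger, N. Hansen, D. V. Arnold, and T. Hohm. Mirrored sampling and sequential selection for evolution strategies. In *Parallel Problem Solving from Nature (PPSN XI)*, pages 11–21. Springer, 2010.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

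[6] W. Hare, L. Roberts, and C. W. Royer. Expected decrease for derivative-free algorithms using random subspaces. arXiv:2308.04734, 2023.

[7] M. Jebalia, A. Auger, and P. Liardet. Log-linear convergence and optimal bounds for the (1+1)-ES. In *Evolution Artificielle (EA'07)*, volume 4926 of *LNCS*, pages 207–218. Springer, 2008.

[8] I. Rechenberg. *Evolutionsstrategie: Optimierung technischer Systeme nach Prinzipien der biologischen Evolution*. Frommann-Holzboog, 1973.
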